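# A short proof of the Theorem of the Three Types for one-parametric linear-quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider optimization problems with a quadratic objective function and affine constraints, with fewer equality constraints than variables, whose coefficients are $C^1$-functions of one real parameter. Jonker, Still and Twilt proved that, for an open and dense set of such families in the strong $C^1$-topology, every generalized critical point is of type 1, 2 or 5. We give an elementary proof which needs no stratification and no transversality theorem. The generic set is defined by one condition: a fixed polynomial in the coefficients has only simple zeros along the family. The same condition also governs the behaviour of the critical set at infinity.

**Keywords:** parametric quadratic optimization, generalized critical points, genericity, square-free polynomials

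**AMS subject classification:** 90C20, 90C31

## 1. Introduction

Let a smooth optimization problem on $\mathbb R^n$ depend on a real parameter $t$. A feasible pair $(x,t)$ is a *generalized critical point* (g.c. point) if the $x$-gradients of the objective function and of the active constraints are linearly dependent there. Jongen, Jonker and Twilt [4] showed that the g.c. points of a generic family fall into five types. At a point of type 1, three conditions hold:

1. linear independence of the active constraint gradients (LICQ);
2. strict complementarity (SC);
3. non-degeneracy of the restricted Hessian of the Lagrange function (ND).

Roughly speaking, type 2 is the simplest failure of SC and type 3 the simplest failure of ND. Types 4 and 5 are the simplest failures of LICQ, with at most $n$ and with $n+1$ active constraints respectively.

Within the class of linear-quadratic families, types 3 and 4 generically disappear. This *Theorem of the Three Types* was announced, with a sketch of proof, by Henn, Jonker and Twilt [2], and proved by Jonker, Still and Twilt [6, theorem 3.1]. The proof in [6] starts from a Whitney regular stratification of a space of bordered matrices into seven families of strata, whose regularity and codimensions are taken from [7]. It then constructs six further kinds of manifolds of codimension two and applies Thom's transversality theorem, also in its jet version. We know of no other complete proof. Related genericity results likewise rest on transversality theory; see Günzel [1] and, judging by its abstract, the survey of Still [8].

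Our proof replaces this apparatus by one observation. Collect the coefficients in a matrix, and let $\Pi$ be the product of the distinct irreducible factors of its minors. If $\Pi$ has only simple zeros along the family, then at each parameter value at most one factor vanishes, and this factor divides every minor vanishing there. Thus, once a minor vanishes, no rank can be raised by changing coefficients which do not occur in that minor. The classification follows in a few lines. Besides linear algebra and calculus, we use only the Weierstrass approximation theorem and unique factorization of polynomials, with Gauss's lemma.

From [6] we take the description of degeneracies by determinants, and the device of varying a coefficient which occurs in one determinant but not in another. It is a classical principle that a generic curve crosses a hypersurface transversally, one component at a time. Perturbation by a constant vector is also a standard device (cf. [3]). We prove the case we need directly. Our contribution is the use of the common irreducible factor, which removes all computations of codimensions.

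Section 2 contains the definitions, section 3 the results, and section 4 two examples. The proofs are given in section 5.

## 2. Generalities

Let $I$ and $J$ be disjoint finite index sets, possibly empty, with $|I|=m<n$ and $|J|=s$. Put $L=I\cup J$. We consider

$$
PQ(t):\qquad
\begin{cases}
\min_x\ f(x,t):=\tfrac12x^{\mathrm T}A(t)x+a(t)^{\mathrm T}x\quad\text{subject to}\\
g_j(x,t):=D_j(t)x+d_j(t)=0,\quad j\in I,\\
g_j(x,t):=D_j(t)x+d_j(t)\le 0,\quad j\in J.
\end{cases}
$$

Here $A(t)$ is symmetric, the $D_j(t)$ are the rows of a matrix $D(t)$, and all coefficients are $C^1$-functions of $t\in\mathbb R$. No convexity is assumed.

The entries $A_{ik}$ $(i\le k)$, $a_i$, $D_{ji}$, $d_j$ are coordinates on $\mathbb R^N$, where $N=\frac12n(n+3)+(m+s)(n+1)$. From now on we call them the *variables*. A family $PQ(\cdot)$ is thus a curve $Q\in C^1(\mathbb R,\mathbb R^N)$. In the strong topology $C^1_s$, a neighborhood base at $Q$ consists of the sets

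$$
\{\tilde Q:\ \|\tilde Q(t)-Q(t)\|+\|\tilde Q'(t)-Q'(t)\|<\varepsilon(t)\text{ for all }t\},
$$

with $\varepsilon:\mathbb R\to(0,\infty)$ continuous.

For $K\subset L$, let $D_K$ and $d_K$ consist of the rows of $D$ and $d$ indexed by $K$, and put

$$
M_K=\begin{bmatrix}A&D_K^{\mathrm T}\\ D_K&0\end{bmatrix},\qquad
e_K=\begin{bmatrix}a\\ d_K\end{bmatrix}.
$$

The system

$$
M_K(t)\begin{bmatrix}x\\ \eta\end{bmatrix}+e_K(t)=0 \tag{1}
$$

says that the constraints in $K$ vanish at $(x,t)$ and that $\nabla_xf+D_K^{\mathrm T}\eta=0$. Where $M_K(t)$ is nonsingular, (1) has a unique solution $y_K(t)=(x_K(t),\eta_K(t))$, which is of class $C^1$.

Let $\bar z=(\bar x,\bar t)$ be a g.c. point, with *active set* $E=\{j\in L: g_j(\bar z)=0\}$. LICQ means that the rows of $D_E(\bar t)$ are independent. In that case (1), with $K=E$, holds at $\bar z$ for a unique multiplier vector $\bar\eta$. SC means that $\bar\eta_j\ne0$ for all $j\in E\cap J$. ND means that the quadratic form $A(\bar t)$ is nondegenerate on $\ker D_E(\bar t)$. Since the range of $D_E^{\mathrm T}$ is $(\ker D_E)^\perp$, LICQ and ND together are equivalent to the nonsingularity of $M_E(\bar t)$.

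The following definitions are those of [4,6].

**Definition 2.1.** The g.c. point $\bar z$ is of *type 1* if LICQ, ND and SC hold.

Near such a point, the g.c. points are exactly the points $(x_E(t),t)$, and all are of type 1. Indeed, by LICQ the multipliers of nearby g.c. points are close to $\bar\eta$, so by SC their active set is still $E$.

**Definition 2.2.** The g.c. point $\bar z$ is of *type 2* if LICQ and ND hold, and

1. $\bar\eta_j=0$ for exactly one $j\in E\cap J$;
2. $M_K(\bar t)$ is nonsingular, where $K=E\setminus\{j\}$;
3. $\frac{\mathrm d}{\mathrm dt}g_j(x_K(t),t)\ne0$ at $t=\bar t$.

Here $(x_K(t),t)$ is the critical curve through $\bar z$ of the family with $g_j$ deleted.

**Definition 2.3.** The g.c. point $\bar z$ is of *type 5* if

1. $|E|=n+1$;
2. the gradients $\nabla g_k(\bar z)$, $k\in E$, taken with respect to $(x,t)$, are independent;
3. in the nontrivial relation $\sum_{k\in E}\mu_kD_k(\bar t)=0$, which is unique up to a factor, $\mu_j\ne0$ for all $j\in E\cap J$;
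4. writing $\nabla f(\bar z)=\sum_{k\in E}\beta_k\nabla g_k(\bar z)$, we have $\Delta_{ij}:=\beta_i-\beta_j\mu_i/\mu_j\ne0$ for all distinct $i,j\in E\cap J$.

## 3. Results

By a *minor* we mean the determinant of a square submatrix of

$$
W=\begin{bmatrix}A&D^{\mathrm T}&a\\ D&0&d\end{bmatrix},
$$

regarded as a real polynomial in the $N$ variables. A minor is *proper* if it is not the zero polynomial. Let $\Pi$ be the product of the irreducible factors (over $\mathbb R$) of all proper minors, where proportional factors are taken only once. Then $\Pi$ is square-free and depends only on the size of the problem.

A zero of a $C^1$-function of $t$ is *simple* if the derivative does not vanish there. We define

$$
\mathcal O=\{Q\in C^1(\mathbb R,\mathbb R^N):\ \text{all zeros of }\Pi\circ Q\text{ are simple}\}.
$$

**Theorem 3.1** (Theorem of the Three Types). *The set $\mathcal O$ is $C^1_s$-open and $C^1_s$-dense in $C^1(\mathbb R,\mathbb R^N)$. If $Q\in\mathcal O$, then every g.c. point of $PQ(\cdot)$ is of type 1, 2 or 5.*

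The generic set constructed in [6] is also used there to describe the ends of the critical curves [6, theorems 3.2 and 3.3]. Our set is defined differently, so we show in addition that it serves this purpose too. This is not needed for theorem 3.1.

Each connected component of the set of points of type 1 has a constant active set $K$, and is the graph of $x_K$ over an open interval. Its *index quadruple* $(I_1,I_2,I_3,I_4)$ lists the numbers of negative and positive multipliers of active inequalities, followed by the numbers of negative and positive eigenvalues of $A$ restricted to $\ker D_K$.

**Theorem 3.2** (Ends of critical curves). *Let $Q\in\mathcal O$, and consider such a component whose interval has a finite right endpoint $\hat t$. Put $q=|K|$. If $M_K(\hat t)$ is nonsingular, the component ends in a g.c. point of type 2 or 5. Otherwise the following hold.*

*(a) At $\hat t$ we have $\operatorname{rank}[M_K\ e_K]=1+\operatorname{rank}M_K=n+q$, $\operatorname{rank}[D_K\ d_K]=q$ and $\operatorname{rank}D_K=\min\{q,n-1\}$.*

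*(b) The two-sided limit $v=\lim_{t\to\hat t}(t-\hat t)x_K(t)$ exists and is nonzero. It is the $x$-part of a vector in $\ker M_K(\hat t)$ if $q<n$, and it spans $\ker D_K(\hat t)$ if $q=n$.*

*(c) Let $t>\hat t$ be close to $\hat t$. If $K\ne L$, then $(x_K(t),t)$ is infeasible. If $K=L$, it is a g.c. point of type 1, with quadruple $(I_2,I_1,I_3\pm1,I_4\mp1)$ for $q<n$ and $(I_1,I_2,0,0)$ for $q=n$.*

In the terminology of [6], the cases $q<n$ and $q=n$ are the *g.c. points at infinity* of types 3 and 4. They are two-sided precisely when $K=L$.

## 4. Examples

**Example 1.** For $n=1$, $m=0$, $s=1$, the proper minors are $A$, $a$, $D$, $d$, $-D^2$, $Dd$ and $Ad-aD$. Hence $\Pi=AaDd(Ad-aD)$. The minor $-D^2$ can never have a simple zero, which is one reason for passing to irreducible factors. The family

$$
\min\ \tfrac12tx^2+x\quad\text{subject to}\quad(1-t)x+1\le0
$$

has $\Pi\circ Q=t(1-t)(2t-1)$, so it lies in $\mathcal O$. Its g.c. points form the curves $x=-1/t$ for $0<t\le\frac12$, and $x=1/(t-1)$ for $t\ne1$. These meet at $(-2,\frac12)$, a point of type 2. The zeros $t=0$ and $t=1$ give a one-sided point at infinity of type 3 and a two-sided one of type 4.

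**Example 2.** For $n=1$, $m=0$, $s=2$, the factors of $\Pi$ are the six variables, $Ad_1-aD_1$, $Ad_2-aD_2$ and $D_1d_2-D_2d_1$. For a constant $\alpha$, the family

$$
\min\ \tfrac12x^2+\alpha x\quad\text{subject to}\quad x-1\le0,\quad x-t\le0
$$

has $\Pi\circ Q=\alpha(1+\alpha)\,t(t+\alpha)(1-t)$. It lies in $\mathcal O$ unless $\alpha\in\{0,-1\}$. At $(1,1)$ we find $\Delta_{12}=\Delta_{21}=1+\alpha$, and this point is of type 5 exactly when $\alpha\ne-1$. For $\alpha=0$ all g.c. points are still of type 1, 2 or 5. Thus membership in $\mathcal O$ is sufficient for the classification, but not necessary.

## 5. Proofs

The first lemma uses only that $\Pi$ is square-free.

**Lemma 5.1.** *The set $\mathcal O$ is $C^1_s$-open and $C^1_s$-dense.*

*Proof.* Let $R:\mathbb R\to\mathbb R^N$ be a polynomial curve. We first show that $R+c\in\mathcal O$ for a dense set of constant vectors $c$.

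The substitution $(t,c)\mapsto(t,c+R(t))$ is an automorphism of the ring $\mathbb R[t,c]$, so $\Phi(t,c)=\Pi(c+R(t))$ is square-free. By Gauss's lemma, $\Phi$ remains square-free as a polynomial in $t$ over the field $\mathbb R(c)$. As the characteristic is zero, it is coprime to $\partial_t\Phi$ there. Clearing denominators in Bézout's identity gives

$$
U\Phi+V\partial_t\Phi=\delta(c),\qquad U,V\in\mathbb R[t,c],\quad 0\ne\delta\in\mathbb R[c].
$$

Thus $R+c\in\mathcal O$ whenever $\delta(c)\ne0$, as claimed. By the Weierstrass theorem, applied to $Q'$, it follows that on a compact interval every $C^1$-curve $Q$ is a $C^1$-limit of curves from $\mathcal O$.

For a closed set $T\subset\mathbb R$, let $\mathcal O_T$ be the set of curves $Q$ for which all zeros of $\Pi\circ Q$ in $T$ are simple. This means that $(t,Q(t),Q'(t))$ always avoids the closed set

$$
\{(t,w,w'):\ t\in T,\ \Pi(w)=0,\ \nabla\Pi(w)^{\mathrm T}w'=0\}.
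$$

Taking for $\varepsilon(t)$ the minimum of 1 and the distance to this set, we see that $\mathcal O_T$ is open.

Now let $T=\bigcup_{i\in\mathbb Z}[2i,2i+1]$. Choose smooth functions $\chi_i$ equal to 1 on $[2i,2i+1]$ and supported in the disjoint intervals $[2i-\frac13,2i+\frac43]$. Given $Q$, take $R_i\in\mathcal O$ close to $Q$ in $C^1$ on the $i$-th of these intervals. The curve $Q+\sum_i\chi_i(R_i-Q)$ lies in $\mathcal O_T$, and it lies in any prescribed neighborhood of $Q$ if each $R_i$ is close enough. So $\mathcal O_T$ is open and dense. The same holds for the translate $T+1$, and hence for $\mathcal O=\mathcal O_T\cap\mathcal O_{T+1}$. $\square$

From now on we fix $Q\in\mathcal O$ and an arbitrary $\bar t\in\mathbb R$, and put $\bar w=Q(\bar t)$.

**Lemma 5.2.** *Let $F$ be a proper minor with $F(\bar w)=0$.*

*(a) Let $w$ differ from $\bar w$ only in variables which do not occur in $F$. Then every minor vanishing at $\bar w$ vanishes at $w$. In particular, no submatrix of $W$ has larger rank at $w$ than at $\bar w$.*

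*(b) If $\nabla F(\bar w)\ne0$, then $\bar t$ is a simple zero of $F\circ Q$.*

*(c) Some variable occurs in all proper minors which vanish at $\bar w$.*

*Proof.* Some irreducible factor $\pi$ of $F$ vanishes at $\bar w$. Since $\bar t$ is then a simple zero of $\Pi\circ Q$, the product rule shows that no other irreducible factor of $\Pi$ vanishes at $\bar w$, and that $(\pi\circ Q)'(\bar t)\ne0$. Hence $\pi$ divides every minor vanishing at $\bar w$.

A variable occurring in $\pi$ occurs in every nonzero multiple of $\pi$, which gives (c). For the same reason, in (a) we have $\pi(w)=\pi(\bar w)=0$, which gives (a).

For (b), write $F=\pi G$. From $\nabla F(\bar w)=G(\bar w)\nabla\pi(\bar w)$ we get $G(\bar w)\ne0$. Therefore $(F\circ Q)'(\bar t)=G(\bar w)(\pi\circ Q)'(\bar t)\ne0$. $\square$

The next lemma is the reason why types 3 and 4 do not occur.

**Lemma 5.3.** *Let $|K|\le n$, and let $[H\ h]$ be either $[D_K\ d_K]$ or $[M_K\ e_K]$. If the system $H(\bar t)y+h(\bar t)=0$ is solvable, then the rows of $H(\bar t)$ are independent.*

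*Proof.* The rows of $H$ are independent when $A$ is the identity and $D_K$ consists of distinct unit rows. So $H$ has a proper minor $F$ which uses all its rows. The entries of $h$ are distinct variables not occurring in $F$.

Suppose that the rows of $H(\bar t)$ are dependent. Then $F(\bar w)=0$, and the range of $H(\bar t)$ is a proper subspace containing $h(\bar t)$. Moving $h$ out of this subspace raises the rank of $[H\ h]$, contrary to lemma 5.2(a). $\square$

The last lemma treats types 2 and 5 together.

**Lemma 5.4.** *Let $M_K(\bar t)$ be nonsingular. Then at most one of the functions $g_j(x_K(t),t)$, $j\in L\setminus K$, vanishes at $\bar t$, and such a zero is simple.*

*Proof.* For $j\notin K$ consider the polynomial

$$
F_j=\det\begin{bmatrix}A&D_K^{\mathrm T}&a\\ D_K&0&d_K\\ D_j&0&d_j\end{bmatrix},
$$

which is a minor up to sign. It is proper, because $\partial F_j/\partial d_j=\det M_K$ is nonzero at $\bar w$. Add to the last column the combination of the other columns with coefficients $y_K(t)$. By (1) we obtain, for $t$ near $\bar t$,

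$$
F_j(Q(t))=\det M_K(t)\cdot g_j(x_K(t),t). \tag{2}
$$

By (2) and lemma 5.2(b), a zero of $g_j(x_K(t),t)$ at $\bar t$ is simple.

Suppose that $F_j(\bar w)=F_k(\bar w)=0$ with $j\ne k$. The variable $d_j$ does not occur in $F_k$, but changing it makes $F_j$ nonzero. This contradicts lemma 5.2(a). $\square$

**Proof of theorem 3.1.** In view of lemma 5.1, it remains to classify a g.c. point $\bar z=(\bar x,\bar t)$. Let $E$ be its active set. Lemma 5.3, applied to $[D_K\ d_K]$ for $K\subset E$, shows:

$$
\text{any $n$ or fewer of the rows }D_k(\bar t),\ k\in E,\text{ are independent.} \tag{3}
$$

Call $K\subset E$ a *support* if $|K|\le n$ and $\nabla_xf(\bar z)$ lies in the range of $D_K^{\mathrm T}(\bar t)$. For a support $K$, system (1) has a solution at $\bar t$ with $x=\bar x$. By lemma 5.3, $M_K(\bar t)$ is nonsingular, and so $x_K(\bar t)=\bar x$. Lemma 5.4 now gives, for every support $K$:

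$$
K=E,\quad\text{or}\quad E\setminus K=\{j\}\ \text{ and }\ \tfrac{\mathrm d}{\mathrm dt}g_j(x_K(t),t)\big|_{t=\bar t}\ne0. \tag{4}
$$

*Case $|E|\le n$.* LICQ holds by (3). As $\bar z$ is a g.c. point, $E$ is a support. Hence $M_E(\bar t)$ is nonsingular and ND holds. Remove from $E$ all $j\in E\cap J$ with $\bar\eta_j=0$. The remaining set $K$ is again a support, so $M_K(\bar t)$ is nonsingular. If $K=E$, then $\bar z$ is of type 1. Otherwise (4) shows that it is of type 2.

*Case $|E|>n$.* We check the four conditions of definition 2.3.

1. By (3), any subset $K\subset E$ with $n$ elements is a support. By (4), $E=K\cup\{j\}$ for some $j$, so $|E|=n+1$.
2. For this $K$, the gradients $\nabla g_k(\bar z)$, $k\in K$, are independent by (3). They are orthogonal to $(x_K'(\bar t),1)$, since $g_k(x_K(t),t)\equiv0$. By (4), $\nabla g_j(\bar z)$ is not orthogonal to this vector. So all $n+1$ gradients are independent.
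3. A vanishing $\mu_k$ would contradict (3).
4. For distinct $i,j\in E\cap J$ we have
$$
\nabla_xf(\bar z)=\sum_{k\in E}\Big(\beta_k-\beta_j\frac{\mu_k}{\mu_j}\Big)D_k^{\mathrm T}(\bar t).
$$
The coefficient with index $j$ is zero, and the one with index $i$ is $\Delta_{ij}$. If $\Delta_{ij}=0$, then $E\setminus\{i,j\}$ is a support, contrary to (4).

Thus $\bar z$ is of type 5. $\square$

This completes the proof of the Theorem of the Three Types. We turn to the supplementary result.

**Proof of theorem 3.2.** If $M_K(\hat t)$ is nonsingular, then $(x_K(\hat t),\hat t)$ is a g.c. point by continuity. It is not of type 1, since the component would then extend beyond $\hat t$. By theorem 3.1 it is of type 2 or 5.

Let $M_K(\hat t)$ be singular. We apply the lemmas with $\bar t=\hat t$, and begin with three facts about an arbitrary $S\subset L$.

(F1) *If $|S|\ne n$, then $D_S(\hat t)$ has full rank.* The maximal minors of $D_S$ are proper and no variable occurs in all of them, so lemma 5.2(c) applies.

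(F2) *If $|S|<n$, then $C_i:=\partial\det M_S/\partial A_{ii}$ is nonzero at $Q(\hat t)$ for some $i$.* For $n=1$ we have $C_1=1$. Otherwise $C_i$ is the minor obtained from $M_S$ by deleting row and column $i$. It is proper, by the choice made in the proof of lemma 5.3, now in dimension $n-1$. It contains no variable $A_{ik}$, $A_{ki}$ or $D_{ji}$. So no variable occurs in all $C_i$, and lemma 5.2(c) applies.

(F3) *If $|S|<n$ and $j\notin S$, then $M_S(\hat t)$ and $M_{S\cup\{j\}}(\hat t)$ are not both singular.* The entries of $D_j$ do not occur in the proper minor $\det M_S$. With $i$ as in (F2), replacing $D_j$ by the $i$-th unit row turns $\det M_{S\cup\{j\}}$ into $-C_i\ne0$. Now apply lemma 5.2(a).

*Case $q<n$.* By (F2) and lemma 5.2(b), $M_K(\hat t)$ has corank one and $\det M_K(t)$ has a simple zero at $\hat t$. Lemma 5.3 and (F1) give the rest of (a). In particular, some numerator in Cramer's rule for (1) is nonzero at $\hat t$. Hence

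$$
(t-\hat t)y_K(t)\to(v,\theta)\ne0,\qquad(v,\theta)\in\ker M_K(\hat t).
$$

Here $v\ne0$, since $D_K^{\mathrm T}(\hat t)$ is injective. If $D_j(\hat t)v=0$ for some $j\notin K$, then $M_{K\cup\{j\}}(\hat t)$ is singular. If $\theta_j=0$ for some $j\in K$, then $M_{K\setminus\{j\}}(\hat t)$ is singular. Both are excluded by (F3). In particular, every multiplier changes sign at $\hat t$.

Moreover, exactly one eigenvalue of $M_K(t)$ changes sign at $\hat t$. When $D_K$ has independent rows, the number of negative eigenvalues of $M_K$ exceeds that of $A$ restricted to $\ker D_K$ by $q$ (the inertia theorem [5]). So $I_3$ and $I_4$ change by one, in opposite directions.

*Case $q=n$.* Now $\det M_K=(-1)^n(\det D_K)^2$. By (F1), any $n-1$ rows of the singular matrix $D_K(\hat t)$ are independent. So some cofactor is nonzero, and $\det D_K(t)$ has a simple zero at $\hat t$ by lemma 5.2(b).

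The kernel of $M_K(\hat t)$ contains the line $\{0\}\times\ker D_K^{\mathrm T}(\hat t)$, and it equals this line if $A$ is replaced by the identity. By lemma 5.2(a) with $F=\det D_K$, it equals this line for $A(\hat t)$ as well. Lemma 5.3 now gives (a). Cramer's rule, applied to $D_Kx+d_K=0$ and to (1), yields

$$
(t-\hat t)x_K(t)\to v\ne0,\qquad(t-\hat t)^2y_K(t)\to(0,\theta)\ne0,
$$

with $D_K(\hat t)v=0$ and $D_K^{\mathrm T}(\hat t)\theta=0$. By (F1), $D_j(\hat t)v\ne0$ for $j\notin K$, and $\theta_j\ne0$ for $j\in K$. In particular, every multiplier keeps its sign.

In both cases we have proved (a), (b), and also (c) for $K=L$. Finally, let $j\in L\setminus K$. Then

$$
(t-\hat t)\,g_j(x_K(t),t)\to D_j(\hat t)v\ne0.
$$

So $g_j(x_K(t),t)$, which is negative just before $\hat t$, is positive just after it. This proves (c) for $K\ne L$. $\square$

## References

[1] H. Günzel, Stationary point sets: convex quadratic optimization is universal in nonlinear optimization, arXiv:1210.6817.

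[2] M. Henn, P. Jonker and F. Twilt, On the critical sets of one-parameter quadratic optimization problems, in: Lecture Notes in Economics and Mathematical Systems 429, eds. R. Durier and C. Michelot (Springer, Berlin, 1995).

[3] M.W. Hirsch, *Differential Topology* (Springer, New York, 1976).

[4] H.Th. Jongen, P. Jonker and F. Twilt, Critical sets in parametric optimization, Math. Programming 34 (1986) 333–353.

[5] H.Th. Jongen, T. Möbert, J. Rückmann and K. Tammer, On inertia and Schur complement in optimization, Linear Algebra Appl. 95 (1987) 97–109.

[6] P. Jonker, G. Still and F. Twilt, One-parametric linear-quadratic optimization problems, Annals of Operations Research 101 (2001) 221–253.

[7] P. Jonker, G. Still and F. Twilt, On the stratification of a class of special structured matrices, Memorandum, University of Twente (reference 12 of [6]).

[8] G. Still, Genericity in linear algebra and analysis with applications to optimization, report, Optimization Online (2019).
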